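# Generalization of Deep Unfolded Recurrent Networks via Peeling Above a Threshold: A Short Proof and Sharper Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Luong, Joukovsky and Deligiannis bounded the Rademacher complexity of their reweighted-RNN, with an explicit factor $\sqrt{dT}$ for $d$ layers and $T$ time steps. We give a short proof of this bound. Instead of carrying an exponential moment through the network, we peel the expected excess of a Rademacher supremum over a threshold. This needs only the elementary linear contraction lemma, and it reduces the network to a scalar linear recursion. The constants improve and the dependence on the width disappears. The proof covers the function class analyzed by those authors, in which the activation is a fixed function. We show that their bound is false if the activation's dependence on a trained matrix is included, and we prove a valid bound for that case.

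## I. Introduction

A sequence of signals $\mathbf s_t=\mathbf D\mathbf h_t$, with sparse and correlated codes $\mathbf h_t$, can be recovered from measurements $\mathbf x_t=\mathbf A\mathbf s_t$ by proximal iterations. Unfolding $d$ iterations at each of $T$ time steps gives a deep recurrent neural network (RNN). Van Luong, Joukovsky and Deligiannis [1] designed the *reweighted-RNN* in this way. Their main theorem [1, Theorem III.2] bounds its generalization error through its Rademacher complexity; see also [2].

Such bounds come from peeling off one layer at a time [3], [4], which loses a factor 2 per layer. Golowich, Rakhlin and Shamir [5] moved these factors under a logarithm by peeling inside an exponential moment. The shortest account of their method that we know is by Barron and Klusowski [6], and it is also used in [7], [8]. It rests on the Ledoux–Talagrand comparison inequality for increasing convex functions [9, Eq. (4.20)]. An unfolded RNN adds a complication, since every layer receives a new input term. The proof in [1] carries these terms inside the exponential through all $dT$ layers and separates them at the end.

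We keep the idea from [5] of paying for the factors 2 under a logarithm, but we peel the functional

$$\rho_K(Z)=\inf_{s\in\mathbb R}\big\{s+K\,\mathbb E(Z-s)_+\big\},\qquad K\ge1. \tag{1}$$

This is the conditional value at risk of Rockafellar and Uryasev [10]. Removing an activation replaces $K$ by $2K$. Since $\rho_K$ is subadditive, each input term splits off where it enters.

**Contributions.**

- We prove the bound of [1] without the convex comparison inequality and without decoupling exponential moments. The whole argument, including its lemmas, is in Appendices A and B.
- We obtain smaller constants and remove the dependence on the width.
- We make explicit the conventions on the activation and the loss that the proof in [1] relies on. Counterexamples show that the theorem fails without them, and a separate bound covers fully trained activations.

## II. Deep RNNs via Unfolding Reweighted $\ell_1$-$\ell_1$ Minimization

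**The architecture.** The inputs are $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^n$ and the initial state is $\mathbf h_0^{(d)}=\mathbf h_0\in\mathbb R^h$. The network computes

$$\mathbf h_t^{(0)}=\mathbf h_{t-1}^{(d)},\qquad \mathbf h_t^{(l)}=\Phi\big(\mathbf W_l\mathbf h_t^{(l-1)}+\mathbf U_l\mathbf x_t\big),\quad 1\le l\le d, \tag{2}$$

with $\Phi$ acting entrywise, and outputs $\mathbf h_T^{(d)}$. In [1] the weights are

$$\mathbf U_l=c^{-1}\mathbf Z_l\mathbf D^{\mathrm T}\mathbf A^{\mathrm T},\qquad \mathbf W_1=(\mathbf Z_1-\mathbf U_1\mathbf A\mathbf D)\mathbf G,\qquad \mathbf W_l=\mathbf Z_l-\mathbf U_l\mathbf A\mathbf D\quad(l>1).$$

Our proofs use only their norms. The activation is the proximal operator

$$\Phi_{\mu,\nu,\hbar}(u)=\arg\min_z\Big\{\mu|z|+\nu|z-\hbar|+\tfrac12(z-u)^2\Big\}. \tag{3}$$

In the *full model*, unit $k$ of layer $l$ has trained thresholds $\mu=\lambda_1g_{l,k}/c$ and $\nu=\lambda_2g_{l,k}/c$, and side information $\hbar=(\mathbf G\mathbf h_{t-1}^{(d)})_k$.

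**The analyzed class.** The definitions and the proof in [1, Appendices B and D] treat $\Phi$ as a fixed 1-Lipschitz function, shared by the units of a layer. Contracting it inside an exponential, as is done there, also requires $\Phi(0)=0$. We adopt these conventions. They hold for (3) with fixed parameters whenever $\nu\le\mu$ or $\hbar=0$. We allow $\Phi$ to vary in any prescribed way with the layer, the time step and the sample point.

Let $\mathcal F_{d,T}$ be a class of networks (2) satisfying

$$\|\mathbf W_l\|_{1,\infty}\le\alpha_l,\qquad \|\mathbf U_l\|_{1,\infty}\le\beta_l,\qquad 1\le l\le d, \tag{4}$$

where $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$-norm of a row.

## III. Generalization Analysis

### A. Rademacher complexity and generalization error

**Notation.** The training set $S$ consists of $m$ labeled sequences $\mathbf x_i=(\mathbf x_{1,i},\dots,\mathbf x_{T,i})$, drawn independently from a distribution $\mathcal D$. The matrix $\mathbf X_t$ has columns $\mathbf x_{t,i}$, and $\|\mathbf X_t\|_{2,\infty}$ is the largest Euclidean norm of its rows. The true and empirical losses are $L_{\mathcal D}$ and $L_S$. For independent uniform signs $\epsilon_i$ and a real-valued class $\mathcal F$, let

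$$\mathfrak R_S(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\epsilon_if(\mathbf x_i).$$

As in [1, Appendix D], $\mathfrak R_S(\mathcal F_{d,T})$ is the complexity of one output unit; we take the largest over the units. A *1-Lipschitz loss* accordingly means a 1-Lipschitz function of one output unit. More generally, we allow averages $\ell(\mathbf v,y)=\sum_k\pi_k\ell_k(v_k,y)$, where $\pi$ is a probability vector and each $\ell_k(\cdot,y)$ is 1-Lipschitz.

The only result we quote is the textbook passage from complexity to generalization. It plays no part in bounding the complexity.

**Theorem III.1** ([11, Theorem 26.5]). *If the loss is bounded in absolute value by $\eta$ on $\mathcal F$, then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$L_{\mathcal D}(f)-L_S(f)\le2\mathfrak R_S(\ell\circ\mathcal F)+4\eta\sqrt{2\log(4/\delta)/m}.$$

### B. Error bounds for the reweighted-RNN

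Put $\Lambda_l=\prod_{k=l+1}^d\alpha_k$ for $0\le l\le d$, and

$$P=B_{\mathbf x}\Big(\sum_{l=1}^d\beta_l\Lambda_l\Big)\frac{\Lambda_0^T-1}{\Lambda_0-1},\qquad Q=\Lambda_0^T\|\mathbf h_0\|_\infty.$$

The fraction is read as $T$ when $\Lambda_0=1$.

**Theorem III.2.** *Suppose that $\|\mathbf X_t\|_{2,\infty}\le\sqrt m\,B_{\mathbf x}$ for all $t$. Then*

$$\mathfrak R_S(\mathcal F_{d,T})\le P\sqrt{\frac{2\log(2^{dT+1}n)}{m}}+Q\sqrt{\frac{2\log(2^{dT+1})}{m}}. \tag{5}$$

*In particular,*

$$\mathfrak R_S(\mathcal F_{d,T})\le\sqrt{\frac{2(4dT\log2+\log n+\log h)}{m}}\,\sqrt{P^2+Q^2}. \tag{6}$$

*For a 1-Lipschitz loss bounded by $\eta$, with probability at least $1-\delta$, every $f\in\mathcal F_{d,T}$ satisfies*

$$L_{\mathcal D}(f)-L_S(f)\le2\mathfrak R_S(\mathcal F_{d,T})+4\eta\sqrt{\frac{2\log(4/\delta)}{m}}. \tag{7}$$

*Proof.* See Appendix B. ∎

Inequalities (6) and (7) are those of [1, Theorem III.2], with the same constants.

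Inequality (6) is false for the full model, because (4) does not control $\mathbf G$. Appendix C gives a counterexample, and one for each of the other conventions above. The following statement does hold for the full model.

**Proposition III.3.** *Consider the full model under (4), with $\|\mathbf G\|_{1,\infty}\le\gamma$, all thresholds trained in $[0,\vartheta]$, and inputs as in Theorem III.2. Put $\Sigma=\sum_{l=1}^d\Lambda_l$ and $\Gamma=\Lambda_0+\gamma\Sigma$. Define $\tilde P,\tilde Q$ like $P,Q$, with $\Gamma$ in place of $\Lambda_0$. The Rademacher complexity is then at most*

$$(\tilde P+\tilde Q)\sqrt{\frac{2\big(dT\log(2m^2)+\log(2n)\big)}{m}}+\frac{2\vartheta\Sigma}{m}\sum_{t=0}^{T-1}\Gamma^t.$$

*Proof.* See Appendix D. ∎

### C. Comparison with existing proofs

**Feed-forward networks [5], [6].** These papers state their layer inequality for all increasing convex functions, derive it from [9], and apply it to the exponential. The inequality for $(\,\cdot-s)_+$ that we use is a special case. Our observation is that this case does not need [9], because taking a positive part only adds one point to a supremum. A Gaussian counterpart of this device appears in Vitale [12].

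**Recurrent networks [1].** There, each layer is split into four sign patterns and the maximizing input coordinates are tracked. The accumulated exponentials are then decoupled, and one parameter is tuned for the whole network. Subadditivity of (1) replaces all of these steps. An exponential appears in our proof only to bound a maximum of finitely many linear forms.

## IV. Conclusions

Peeling the excess over a threshold turns the generalization analysis of an unfolded RNN into a linear recursion. This gives a short proof of the bound of [1], with smaller constants and no dependence on the width. One extra term in the recursion accounts for trained side information.

## Appendix A. Supporting Lemmas

The functional $\rho_K(Z)$ is nondecreasing in $K$ and in $Z$. It also satisfies

$$\mathbb EZ\le\rho_K(Z),\qquad \rho_K(\alpha Z+\beta Z')\le\alpha\rho_K(Z)+\beta\rho_K(Z')\quad(\alpha,\beta\ge0). \tag{8}$$

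The first inequality follows from $Z\le s+(Z-s)_+$. For the second, given thresholds $s,s'$ for $Z,Z'$, use the threshold $\alpha s+\beta s'$ and $(u+v)_+\le u_++v_+$. No independence is needed.

**Lemma A.1.** *Let $\mathcal A\subset\mathbb R^m$ be nonempty and bounded, and let $\phi_1,\dots,\phi_m$ be 1-Lipschitz with $\phi_i(0)=0$. Then*

$$\rho_K\Big(\sup_{a\in\mathcal A}\Big|\sum_i\epsilon_i\phi_i(a_i)\Big|\Big)\le\rho_{2K}\Big(\sup_{a\in\mathcal A}\sum_i\epsilon_ia_i\Big).$$

*Proof.* We begin with the linear contraction lemma and its standard proof [13]. For any nonempty bounded set of pairs $(b,a)\in\mathbb R\times\mathbb R^m$ and any 1-Lipschitz functions $\phi_i$,

$$\mathbb E\sup_{(b,a)}\Big[b+\sum_i\epsilon_i\phi_i(a_i)\Big]\le\mathbb E\sup_{(b,a)}\Big[b+\sum_i\epsilon_ia_i\Big]. \tag{9}$$

It suffices to remove one $\phi_i$ at a time, conditioning on the other signs and absorbing their terms into $b$. The average over $\epsilon_i$ is then

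$$\tfrac12\sup_{(b,a),(b',a')}\big[b+b'+\phi_i(a_i)-\phi_i(a_i')\big]\le\tfrac12\sup_{(b,a),(b',a')}\big[b+b'+|a_i-a_i'|\big].$$

By symmetry between the two pairs, the absolute value can be dropped. The right side is therefore $\mathbb E_{\epsilon_i}\sup[b+\epsilon_ia_i]$, which proves (9).

Now apply (9) to the pairs $(-s,a)$ with $a\in\mathcal A$, together with the single pair $(0,\mathbf 0)$. Since $\phi_i(0)=0$, this gives

$$\mathbb E\Big(\sup_{a\in\mathcal A}\sum_i\epsilon_i\phi_i(a_i)-s\Big)_+\le\mathbb E\Big(\sup_{a\in\mathcal A}\sum_i\epsilon_ia_i-s\Big)_+.$$

The same holds for the functions $-\phi_i$. Since $\max(u,v)_+\le u_++v_+$, adding the two inequalities yields

$$\mathbb E\Big(\sup_{a\in\mathcal A}\Big|\sum_i\epsilon_i\phi_i(a_i)\Big|-s\Big)_+\le2\,\mathbb E\Big(\sup_{a\in\mathcal A}\sum_i\epsilon_ia_i-s\Big)_+.$$

Multiply by $K$, add $s$, and take the infimum over $s$. ∎

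The next lemma is Massart's finite-class bound [11, Lemma 26.8], adapted to $\rho_K$.

**Lemma A.2.** *If $Z=\max_{k\le p}|\langle\epsilon,v_k\rangle|$ and $\|v_k\|_2\le r$ for all $k$, then $\rho_K(Z)\le r\sqrt{2\log(2pK)}$.*

*Proof.* By scaling, assume $r=1$. Put $\lambda=\sqrt{2\log(2pK)}$ and $s=\lambda-1/\lambda$. From $\cosh u\le e^{u^2/2}$ we get $\mathbb Ee^{\lambda Z}\le2p\,e^{\lambda^2/2}$. Since $u_+\le e^{\lambda u-1}/\lambda$,

$$s+K\,\mathbb E(Z-s)_+\le s+\frac{2pK}{\lambda}e^{-\lambda^2/2}=\lambda.\qquad∎$$

## Appendix B. Proof of Theorem III.2

Let $N=dT$, and give layer $l$ at time $t$ the index $j=(t-1)d+l$. Write $\mathbf h_{t,i}^{(l)}$ for its state on sample $i$, and set

$$Y_j=\sup_{\text{networks}}\Big\|\sum_i\epsilon_i\mathbf h_{t,i}^{(l)}\Big\|_\infty,\qquad Y_0=\|\mathbf h_0\|_\infty\Big|\sum_i\epsilon_i\Big|,\qquad V_t=\Big\|\sum_i\epsilon_i\mathbf x_{t,i}\Big\|_\infty.$$

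A unit of layer $j$ has pre-activations $a_i=\mathbf w^{\mathrm T}\mathbf h_{t,i}^{(l-1)}+\mathbf u^{\mathrm T}\mathbf x_{t,i}$, where $\|\mathbf w\|_1\le\alpha_l$ and $\|\mathbf u\|_1\le\beta_l$. By Hölder's inequality,

$$\sum_i\epsilon_ia_i\le\alpha_lY_{j-1}+\beta_lV_t.$$

This holds for every unit of every network, however the weights are shared. Let $\mathcal A$ be the set of all these vectors $a$. Lemma A.1 and (8) give

$$\rho_K(Y_j)\le\alpha_l\,\rho_{2K}(Y_{j-1})+\beta_l\,\rho_{2K}(V_t). \tag{10}$$

Put $y_j=\rho_{2^{N-j}}(Y_j)$ and $\xi=B_{\mathbf x}\sqrt{2m\log(2^{N+1}n)}$. By (10) and Lemma A.2,

$$y_j\le\alpha_ly_{j-1}+\beta_l\xi,\qquad y_0\le\|\mathbf h_0\|_\infty\sqrt{2m\log(2^{N+1})}.$$

One time step therefore gives $y_{td}\le\Lambda_0y_{(t-1)d}+\xi\sum_l\beta_l\Lambda_l$. After $T$ time steps,

$$m\,\mathfrak R_S(\mathcal F_{d,T})\le\mathbb EY_N\le y_N\le\xi\Big(\sum_{l=1}^d\beta_l\Lambda_l\Big)\frac{\Lambda_0^T-1}{\Lambda_0-1}+\Lambda_0^Ty_0.$$

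This proves (5). Inequality (6) follows from $P\sqrt u+Q\sqrt v\le\sqrt{u+v}\sqrt{P^2+Q^2}$ and $2N+2\le4N$.

Finally, split the loss into its coordinate terms and apply (9), with $b=0$, to each. This gives

$$\mathfrak R_S(\ell\circ\mathcal F_{d,T})\le\sum_k\pi_k\,\mathfrak R_S\big(\{f_k:f\in\mathcal F_{d,T}\}\big)\le\mathfrak R_S(\mathcal F_{d,T}),$$

so (7) follows from Theorem III.1. ∎

## Appendix C. Necessity of the Conventions

We use the following values, which come from the optimality condition in (3):

- $\Phi_{1,1,0}$ is soft-thresholding at level 2.
- $\Phi_{1,1,1}$ fixes both 0 and 1.
- $\Phi_{1,2,1}(0)=1$ and $\Phi_{1,2,1}(-1)=0$.

**Trained side information.** In the full model, take $d=1$, $T=2$, $n=h=m$ and $\mathbf h_0=\mathbf 0$. Let $\mathbf A=\mathbf D=\mathbf Z_1=\mathbf I$ and $c=\mu=\nu=1$. Then $\mathbf W_1=\mathbf 0$ and $\mathbf U_1=\mathbf I$ for every $\mathbf G$.

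On the inputs $\mathbf x_{1,i}=3\mathbf e_i$ and $\mathbf x_{2,i}=\mathbf e_1$, the state at time 1 is $\mathbf e_i$. For a $0/1$ matrix $\mathbf G$, the first output is thus $\Phi_{1,1,G_{1i}}(1)=G_{1i}$. Every vector in $\{0,1\}^m$ occurs, so the complexity is at least $1/2$. The right side of (6) is $O(\sqrt{\log m/m})$.

**Prescribed activations that differ between units.** Take $T=n=1$, $h=2^d$, $m=d^2$, $\alpha_l=1$, $\beta_l=0$ and $\mathbf h_0=\mathbf 1$. Split the sample into $d$ blocks of size $d$, and index the units of layer $l$ by the subsets of block $l$. Let each unit use $\Phi_{1,1,0}$ on its subset and $\Phi_{1,1,1}$ elsewhere.

On a $0/1$ vector, such a unit erases its subset and keeps the other entries. Choosing a path through the layers therefore produces any $0/1$ pattern on the first $d-1$ blocks. The complexity is at least $(d-1)/(2d)$, whereas (6) would give $\sqrt{10\log2/d}$.

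For unit-dependent prescribed activations that are 1-Lipschitz and vanish at 0, our proof still gives (5) with $(2h)^{dT}$ in place of $2^{dT}$. One adds $2h$ inequalities in Lemma A.1 instead of two.

**An activation with $\Phi(0)\ne0$.** Take $\Phi=\Phi_{1,2,1}$, $d=2$, $T=n=h=1$, $\alpha_l=1$, $\beta_l=0$ and $\mathbf h_0=0$. The outputs $\Phi(w)$ with $|w|\le1$ include the constants 0 and 1. The complexity is positive, although $P=Q=0$.

**Arbitrary Lipschitz losses of the output vector.** Take $d=T=n=1$, $x\equiv1$, $\mathbf h_0=\mathbf 0$, $\Phi=\Phi_{1,1,0}$, $\beta_1=3$ and $h=m^3$. The outputs fill $[-1,1]^h$. Let the label $\mathbf y$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_h\}$, and let $\ell(\mathbf v,\mathbf y)=1-\langle\mathbf v,\mathbf y\rangle$.

This loss lies in $[0,2]$ and is 1-Lipschitz in every $\ell_p$-norm. Every network has $L_{\mathcal D}=1$. With probability at least $1-1/m$, the training labels occupy distinct coordinates, and then some network has $L_S=0$. For fixed $\delta$, however, (6) and (7) would bound the gap by $O(\sqrt{\log m/m})$.

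## Appendix D. Proof of Proposition III.3

The minimizer (3) is continuous in $(u,\hbar,\mu,\nu)$ and always equals one of $0$, $\hbar$ or $u\pm\mu\pm\nu$. It is therefore piecewise affine along any segment, and its increments satisfy

$$|\Delta\Phi|\le\max\big(|\Delta u|,|\Delta\hbar|\big)+|\Delta\mu|+|\Delta\nu|.$$

It also vanishes when $u=\hbar=0$.

Keep the notation $N,Y_j,V_t$ of Appendix B. As in [8], we reduce to finitely many activations. At step $j$ only, leaving earlier states unchanged, round both thresholds to the grid $\{\vartheta/m,2\vartheta/m,\dots,\vartheta\}$. Then

$$Y_j\le2\vartheta+\max_\phi\ \sup_{(u,\hbar)}\ \sum_i\epsilon_i\phi(u_i,\hbar_i).$$

Here $\phi$ ranges over the $q=2m^2$ grid activations and their negatives. The pair $(u,\hbar)$ ranges over the pre-activation and side-information vectors of all units and networks at step $j$.

For a fixed $\phi$,

$$|\Delta\phi|\le\max\big(|\Delta u|,|\Delta\hbar|\big)=\tfrac12|\Delta u+\Delta\hbar|+\tfrac12|\Delta u-\Delta\hbar|.$$

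Insert this into the proof of (9), and bound the supremum of the average by the average of the two suprema. This replaces $\epsilon_i\phi(u_i,\hbar_i)$ by $\epsilon_i(u_i+\tau_i\hbar_i)$, where $\tau_i$ is a fresh uniform sign, as in vector contraction [14].

The signs $\epsilon_i\tau_i$ are again independent and uniform. Hence $\sup\sum_i\epsilon_i\tau_i\hbar_i$ is at most $\gamma$ times a variable distributed as $Y_{(t-1)d}$. Following the proof of Lemma A.1, with $q$ inequalities added instead of two, we obtain

$$\rho_K(Y_j)\le\alpha_l\rho_{qK}(Y_{j-1})+\beta_l\rho_{qK}(V_t)+\gamma\rho_{qK}(Y_{(t-1)d})+2\vartheta.$$

Put $y_j=\rho_{q^{N-j}}(Y_j)$ and $\kappa=\sqrt{2m\log(2nq^N)}$. Lemma A.2 and monotonicity in $K$ give $y_0\le\kappa\|\mathbf h_0\|_\infty$ and

$$y_j\le\alpha_ly_{j-1}+\gamma y_{(t-1)d}+\beta_l\kappa B_{\mathbf x}+2\vartheta.$$

Over one time step this becomes

$$y_{td}\le\Gamma y_{(t-1)d}+\kappa B_{\mathbf x}\sum_l\beta_l\Lambda_l+2\vartheta\Sigma.$$

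Iterating over $t$ and dividing by $m$ proves the proposition. ∎
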